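# Implicit causal designs beyond least squares

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Which treatment assignment processes give a logit, probit or quantile regression coefficient a design-based interpretation? For least squares, Chen (2025) shows that a coefficient is a causal contrast exactly when its potential weights have mean zero for every unit. We extend this theorem to convex losses, keeping its finite population, arbitrary specification and multi-valued treatment. With $K$ regressors, Chen's equations are the first of $K$ rounds of equations. Solving every round is sufficient for all strictly convex losses, and is equivalent to a condition free of the Gram matrix. Our main result is the converse. Under a rank condition, solving every round is necessary for any single analytic robust loss, and for logit or probit with one generic control. With a binary treatment, it is also necessary for Poisson regression with such a control, and for least squares to remain causal under reweighting.

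## 1. Introduction

A researcher who argues that treatment is as good as randomly assigned should at least expect the reported coefficient to be zero when treatment does nothing. For least squares, it is known when this holds. Let $\pi_i(w)$ be the probability that unit $i$ receives treatment $w$. Chen (2025) writes any least-squares estimand as $\frac1n\sum_{i,w}\pi_i(w)\rho_i(w)y_i(w)$, where the $\rho_i(w)$ are *potential weights*. His Theorem 2.1 says that the estimand is a causal contrast if and only if

$$\sum_w\pi_i(w)\rho_i(w)=0\quad\text{for every } i.\tag{1.1}$$

He calls the solutions *implicit designs*.

This theorem has two limitations. It needs an estimand that is linear in the outcomes, which excludes logit, probit, Poisson, quantile and robust regressions. Also, the weights depend on the design through the Gram matrix, so a design can satisfy (1.1) and fail it once the same units are reweighted. This paper asks three questions.

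(Q1) Which designs justify a given nonlinear regression?

(Q2) How does the answer depend on the loss function?

(Q3) Which implicit designs survive a reweighting of the population?

We answer them by refining (1.1). An explicit recursion partitions each unit's treatment values into blocks. We call a design *stable* if the least-squares potential weights have mean zero within every block:

$$\sum_{w\in B}\pi_i(w)\rho_i(w)=0\quad\text{for every } i \text{ and every block } B.\tag{1.2}$$

Under the conditions of Theorem 2.1 below, the answers are as follows.

(A1) A coefficient of a logit, probit or robust regression is a causal contrast exactly when the design is stable. Equations (1.1) describe only the first-order behavior of that coefficient.

(A2) All these losses have the same valid designs. Validity for any one of them implies validity for every strictly convex loss.

(A3) With a binary treatment, stable designs survive every reweighting, and all other designs fail under almost every reweighting.

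The closest work is Chen (2025). Its July 2026 revision adds an approximate version of the theorem and an extension to two-stage least squares, which is also linear in the outcomes. Chen's criterion comes from Blandhol et al. (2025).

For nonlinear regressions, sufficient conditions are known. Rosenblum and van der Laan (2009) give them for generalized linear models in randomized trials. Shah and Bühlmann (2023) show that an irrelevant regressor has coefficient zero when its conditional mean is linear in the other regressors. This linearity condition goes back to Ruud (1983) and Li and Duan (1989), and our sufficiency proof is Li and Duan's Jensen argument. Buja et al. (2019) study invariance to the regressor distribution as a property of outcome models. Our contribution is necessity, for arbitrary specifications and from a single loss in a single population, together with the recursion that decides the condition.

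Section 2 gives an example and the main theorem. Section 3 applies it and shows that its side conditions cannot simply be dropped. Section 4 concludes. Proofs are in Appendix A.

## 2. Potential weights and stable designs

Each unit $i\in[n]$ receives a treatment $W_i$ from a set $\mathcal W$ with $J+1\ge2$ elements. The true design is $\pi_i(w)=\mathrm P(W_i=w)$, with support $\mathcal W_i$. Regressors $z_i(w)\in\mathbb R^K$ and potential outcomes $y_i(w)$ are fixed. Only marginal probabilities enter, so a panel is covered by treating each unit-period pair as a unit. Define

$$G=\frac1n\sum_{i,w}\pi_i(w)z_i(w)z_i(w)',\qquad \rho_i(w)=\Lambda G^{-1}z_i(w),$$

where $\Lambda\in\mathbb R^{k\times K}$ is given and $G$ is assumed invertible throughout. For a loss $\ell$, the estimand is

$$\tau=\Lambda\beta,\qquad \beta=\arg\min_{b\in\mathbb R^K}\ \sum_{i,w}\pi_i(w)\,\ell\big(y_i(w),z_i(w)'b\big).\tag{2.1}$$

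We write $V$ for the space of functions $(i,w)\mapsto z_i(w)'b$.

### 2.1. A leading example

Take three equally common covariate values $x=-1,0,1$, with treatment probabilities $1/5$, $1/2$ and $7/11$. Fit a separate line in each arm. Let $\tau$ be the gap between the lines at the treated mean of $x$, which is $16/49$. The odds of treatment are $1+3x/4$. Since they are linear, least squares recovers the average effect on the treated (Kline, 2011), and (1.1) holds.

Suppose treatment has no effect and the outcomes at $x=-1,0,1$ are $0,1,0$. The least-squares lines have slopes $-4/17$ among the treated and $1/8$ among the controls. They cross at $16/49$, so $\tau=0$.

Now run a median regression. An optimal line passes through two of the three points. It misses either the middle point by $1$ or an endpoint by $2$. The weighted costs of missing the left, middle and right points are $(2/5,\,1/2,\,14/11)$ among the treated and $(8/5,\,1/2,\,8/11)$ among the controls. The fitted lines are therefore $1-x$ and $0$, and $\tau=33/49$.

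The warning sign was that the least-squares lines had different slopes. Fitted values varied with treatment although outcomes did not. A nonlinear loss can pass this variation on to the coefficient of interest. The recursion below tracks how far it spreads.

### 2.2. Main results

Let outcomes range over an open interval $\mathcal Y$, and write $\psi(y,\eta)=\partial_\eta\ell(y,\eta)$ for the score.

**Definition 2.1** (Regular and separating losses). A loss is *regular* if $\psi$ is real analytic on $\mathcal Y\times\mathbb R$, $\psi_\eta>0>\psi_y$, and $\psi(y_0,0)=0$ for some $y_0\in\mathcal Y$. A regular loss is *separating* if there is $\delta>0$ such that the functions $\psi_y(\cdot,\eta_0),\dots,\psi_y(\cdot,\eta_J)$ are linearly independent for all distinct $\eta_0,\dots,\eta_J\in(-\delta,\delta)$.

The following losses are regular. Here $\sigma(\eta)=e^\eta/(1+e^\eta)$, and $\phi,\Phi$ are the standard normal density and distribution function.

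| Regression | Score $\psi(y,\eta)$ | $\mathcal Y$ |
|---|---|---|
| Least squares | $\eta-y$ | $\mathbb R$ |
| Poisson | $e^\eta-y$ | $(0,\infty)$ |
| Logit | $\sigma(\eta)-y$ | $(0,1)$ |
| Probit | $\phi(\eta)(\Phi(\eta)-y)/[\Phi(\eta)(1-\Phi(\eta))]$ | $(0,1)$ |
| Robust | $h(\eta-y)$, where $h$ is bounded and analytic, has a zero, and $h'>0$ | $\mathbb R$ |

For binary or count data, $y_i(w)$ is the mean of the potential outcome, which is all that enters the expected loss. Every robust loss is separating (Lemma A.2). This class includes the log-cosh and pseudo-Huber losses. It also includes quantile and Huber regression when the outcome is $y_i(w)$ plus independent standard normal noise. For the $q$th quantile, $h=\Phi-q$.

**Definition 2.2** (Causal contrast). For $c\in\mathcal Y^n$, let $\tau(c)$ be the estimand (2.1) under the sharp null $y_i(w)=c_i$. We call $\tau$ a *causal contrast for $\ell$* if $\tau(c)=0$ whenever the minimizer exists.

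For least squares, this is equivalent to Chen's definition, which asks that $\tau$ be invariant to unit-level shifts of the outcomes. For nonlinear losses, such invariance is too much to ask: a log odds ratio lacks it even in a randomized trial.

Given a subspace $U\subset\mathbb R^K$, put $w,\tilde w\in\mathcal W_i$ in the same *$U$-block* of unit $i$ if $z_i(w)'u=z_i(\tilde w)'u$ for all $u\in U$. Let

$$m_{iB}=\sum_{w\in B}\pi_i(w)z_i(w),\qquad S(U)=\operatorname{span}\{m_{iB}: i\in[n],\ B\text{ a }U\text{-block of }i\},$$

and define

$$U_0=\{0\},\qquad U_s=G^{-1}S(U_{s-1}).\tag{2.2}$$

**Definition 2.3** (Stable design). The design *solves round $s$* if (1.2) holds for all $U_{s-1}$-blocks, or equivalently if $\Lambda U_s=0$. It is *stable* if it solves round $K$.

Round 1 is (1.1). The spaces $U_s$ increase and are constant from $s=K$ on (Lemma A.1), so a stable design solves every round.

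The converse uses two conditions on the population.

**Assumption 2.1** (Redundancy). The units can be partitioned into $2J+3$ groups, each with an invertible Gram matrix.

With a binary treatment this asks for five groups, whatever the number of regressors.

**Definition 2.4** (Generic control). A vector $v\in\mathbb R^n$ is a *control* if, for some $b$, $z_i(w)'b=v_i$ for all $i$ and $w\in\mathcal W_i$. It is *generic* if each of the lists $v_1,\dots,v_n$ and $v_1^2,\dots,v_n^2$ is linearly independent over $\mathbb Q$.

An included covariate whose values were drawn from a joint density is a generic control almost surely. Appendix B gives a variant that admits rational values.

**Theorem 2.1.** *Fix the specification and the design.*

*(1) Let $\ell$ be regular and $c^0=(y_0,\dots,y_0)$. The derivative of $\tau(c)$ vanishes at $c^0$ if and only if $\pi$ solves round 1. If $\pi$ solves round $s$, then $\tau(c)=O(\|c-c^0\|^{s+1})$ as $c\to c^0$.*

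*(2) The following are equivalent.*

- *(a) The design is stable.*
- *(b) Some $K\times K$ matrix $P$ satisfies $\Lambda P=0$ and*
$$\mathbb E\big[z_i(W_i)\mid P'z_i(W_i)\big]=P'z_i(W_i)\quad\text{for every }i.\tag{2.3}$$
- *(c) For all strictly convex $\ell_1,\dots,\ell_n:\mathbb R\to\mathbb R$, any minimizer $\beta$ of $\sum_{i,w}\pi_i(w)\ell_i(z_i(w)'\beta)$ satisfies $\Lambda\beta=0$.*

*(3) Under Assumption 2.1, $\tau$ is a causal contrast for $\ell$ if and only if the design is stable, in each of these cases:*

- *(a) $\ell$ is any one separating loss;*
- *(b) $\ell$ is the logit or the probit loss, and there is a generic control.*

*(4) Let $J=1$. Without Assumption 2.1:*

- *(a) If there is a generic control, $\tau$ is a causal contrast for the Poisson loss if and only if the design is stable.*
- *(b) Fix any regular loss, including least squares, and multiply unit $i$'s term in (2.1) by $\xi_i>0$. If the design is stable, $\tau$ is a causal contrast for every $\xi$. Otherwise it is one only for a Lebesgue-null set of $\xi$.*

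For least squares, $\tau(c)$ is linear, so part (1) reduces to Chen's characterization. Parts (3) and (4) are the main content. Part (3) has the same quantifiers as Chen's theorem: the population, design and loss are fixed, and only baseline outcomes vary.

With a binary treatment, the stable designs and their estimands are explicit. Write $\pi_i=\pi_i(1)$, $\Delta_i=z_i(1)-z_i(0)$ and $D_C=\operatorname{span}\{\Delta_i:i\in C\}$. Call $C\subset[n]$ *admissible* if $D_C\cap D_{[n]\setminus C}=\{0\}$ and $D_C$ contains the rows of $\Lambda$. Admissibility does not involve the design.

**Corollary 2.2** ($J=1$). *Suppose $0<\pi_i<1$ for all $i$. If no set is admissible, $\pi$ is not stable. Otherwise there is a smallest admissible set $C_*$, and $\pi$ is stable if and only if some matrix $Q$ satisfies*

$$Q'z_i(w)=\mathbb 1(i\in C_*)(w-\pi_i)\Delta_i\quad\text{for all }i,w.\tag{2.4}$$

*In that case, for any regular loss and any outcomes for which (2.1) exists,*

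$$\tau=\Lambda\Big(\sum_{i\in C_*}\pi_i(1-\pi_i)a_i\Delta_i\Delta_i'\Big)^{+}\sum_{i\in C_*}\pi_i(1-\pi_i)b_i\Delta_i\big(y_i(1)-y_i(0)\big).\tag{2.5}$$

*Here $+$ denotes the pseudoinverse, and $a_i,b_i>0$ may depend on the outcomes. For least squares and robust losses, $a_i=b_i$.*

### 2.3. Discussion

Neither (2.3) nor (2.4) involves $G$. System (2.4) is linear in $(Q,\pi)$, so the stable binary designs are the intersection of $(0,1)^n$ with an affine space, possibly empty, that is computed from the specification alone. For any treatment, a candidate implicit design can be checked by running (2.2).

Sometimes round 1 is enough. Suppose every coefficient that involves treatment is of interest, so that $z_i(w)'u$ does not vary with $w$ for $u\in\ker\Lambda$. Then $\Lambda U_1=0$ leaves each unit with a single $U_1$-block, and $U_2=U_1$.

For example, take $z_i(w)=(w,x_i')'$ with a propensity score linear in $x_i$. By (2.5), the treatment coefficient is a positively weighted sum of individual effects for every regular loss. It is a convex combination for every robust loss. With $a_i=b_i=1$, this is the formula of Angrist (1998).

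Later rounds matter when some regressors involving treatment are included but not interpreted. The next section studies such cases.

## 3. Theoretical applications and examples

### 3.1. Interactions

Proposition 3.2 of Chen (2025) finds the designs under which *all* treatment coefficients of an interacted regression are causal; see also Zhao et al. (2025). Under least squares, a single contrast can be causal under other designs, as in Section 2.1. None of those other designs is stable.

**Proposition 3.1.** *Let $J=1$, $0<\pi_i<1$, and $z_i(w)'\beta=\gamma_0+\tau_0w+w\tau_1'x_{1i}+\gamma_1'x_{2i}$ with $x_{1i}\in\mathbb R^d$. Suppose there are $d+2$ points $x_{1i}$, any $d+1$ of which are affinely independent. Let $\tau$ be any one nonzero linear combination of $(\tau_0,\tau_1')$. Then $\pi$ is stable if and only if $\pi_i$ and $\pi_ix_{1i}$ are affine in $x_{2i}$. If $x_{1i}=x_{2i}$, this holds only for constant $\pi_i$.*

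The model-based average treatment effect (Lin, 2013) uses a contrast that moves with the population. Chen's Remark C.1 shows numerically that its implicit designs depend on the covariate distribution. The next result identifies the designs that are valid regardless of how units are weighted.

**Proposition 3.2.** *Let $J=1$ and $0<\pi_i<1$. Fit $\gamma_0+\gamma_1'x_i+w(\tau_0+\tau_1'x_i)$ by least squares with unit weights $\xi$, and let $\bar x_\xi$ be the weighted mean of $x_i$. If $\tau_0+\tau_1'\bar x_\xi$ is a causal contrast for a set of $\xi$ of positive measure, then $1/\pi_i$ and $1/(1-\pi_i)$ are both affine in $x_i$. In that case it equals the $\xi$-weighted average treatment effect for every $\xi$.*

Chattopadhyay and Zubizarreta (2023) obtain this condition for the coefficient to equal the average treatment effect. Here it follows from asking only that the coefficient be some causal contrast.

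### 3.2. One arm among several

Goldsmith-Pinkham et al. (2024) study regressions on several arm indicators. If only one coefficient is of interest, (1.1) places one restriction on each unit's $J$ free probabilities. Stability leaves just two possibilities.

**Proposition 3.3.** *Let $\mathcal W=\{0,\dots,J\}$, let all $\pi_i(j)>0$, and let $z_i(w)'\beta=\sum_{j\ge1}\tau_j\mathbb 1(w=j)+x_i'\gamma$, where $x_i$ includes a constant. The design is stable for $\tau_1$ if and only if either every $\pi_i(j)$ is linear in $x_i$, or $\pi_i(1)/\pi_i(0)$ is the same for all $i$.*

### 3.3. The role of the side conditions

**Example 3.1** (All $K$ rounds can be needed). Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis and $\pi_i=1/2$. Take one unit with $z(w)=\mathbf e_1$. For each $j<K$, add two units with $z(w)=(2w-1)(\mathbf e_j\pm\mathbf e_{j+1})$. Then $G$ is diagonal, and induction gives $U_s=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$. For $\Lambda=\mathbf e_K'$, the design solves round $K-1$ but not round $K$.

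**Example 3.2** (Redundancy cannot be dropped from (3)(a)). Take three units with $\pi_i=1/2$ and indices
$$\alpha_1+(2w-1)(\gamma+\tau),\qquad\alpha_2+(2w-1)(\gamma-\tau),\qquad\gamma.$$
Under a sharp null and a robust loss, exchanging $\alpha_1-c_1$ with $\alpha_2-c_2$ and negating $\tau$ preserves the objective. Hence $\tau=0$. But $C_*=\{1,2\}$, and (2.4) would require $(2w-1)\mathbb 1(i\le2)\in V$, which is false.

**Example 3.3** (The generic control cannot be dropped for logit or Poisson). Let $x_i$ take each value in $\{\pm1,\pm2\}$ five times, with $\pi_i=1/2$ and index $\alpha+\tau(2w-1)x_i+\gamma wx_i^2$. Assumption 2.1 holds. Both losses have the form $A(\eta)-y\eta$. Under a sharp null, the linear part of the objective does not involve $\tau$, and the rest is even in $\tau$. Hence $\tau=0$. But the $\Delta_i$ take four pairwise nonparallel values in a plane, so $C_*=[n]$. Then (2.4) would require $x_i^2\in V$, which fails at $w=0$.

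**Example 3.4** (Part (4) does not extend to all $J$). Eligible units receive $W\in\{0,1\}^3$ with independent coordinates and means $p=(1/2,3/4,7/8)$. Other units always receive $W=0$. Take at least two units of each kind and a generic control $v$. Let $z_i(w)=(1,v_i,f(w)')'$, where
$$f(w)=\big(w_1,\,w_2,\,w_3,\,w_1(w_2/p_2-w_3/p_3)\big)'.$$
Let $b$ be the coefficient on $f$ and let $\tau=b_4$. Expectations below refer to an eligible unit, and $\bar f=\mathbb Ef(W)$.

Under a sharp null and any unit weights, $b$ minimizes a strictly convex function on the hyperplane on which $\bar f'b$ is held fixed. That function is $\mathbb Ee^{b'f}$ for Poisson and $\operatorname{Var}(b'f)$ for least squares. For $0<t<8/7$, set
$$b_j(t)=\log\frac{t(1-p_j)}{1-tp_j}\ \ (j\le3),\qquad b_4(t)=0.$$
Tilting the law of $W$ by $e^{b(t)'f}$ gives independent coordinates with means $tp$. The tilted mean of $f$ is thus $t\bar f$, which is the Lagrange condition for Poisson. Since $\bar f'b(t)$ ranges over $\mathbb R$, every Poisson minimizer has $\tau=0$.

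Differentiating the tilted mean at $t=1$ gives $\operatorname{Var}(f)(2,4,8,0)'=\bar f$. So the least-squares $b$ is a multiple of $(2,4,8,0)'$, and again $\tau=0$.

Yet the design is not stable. The space $U_1$ consists of the least-squares coefficients under sharp nulls. It has dimension 3, so it contains a vector with $b\ne0$. That vector separates all eight arms, and therefore $U_2=\mathbb R^K$.

## 4. Conclusion

Chen's implicit designs are the first-order part of a characterization that applies to nonlinear regressions as well. Under the conditions of Theorem 2.1, logit, probit and robust regressions are justified by the same designs. For a binary treatment, these are also the designs under which least squares survives reweighting.

We do not characterize the valid designs for Poisson regression with a multi-valued treatment, or for logit and Poisson without a generic control. Examples 3.3 and 3.4 show that the answer differs there. We do not know whether probit needs the generic control, or whether $2J+3$ is the least number of groups that suffices. Like Chen's theorem, ours concerns population coefficients. It makes no claim about finite-sample bias or average marginal effects.

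## References

ANGRIST, J. D. (1998). Estimating the labor market impact of voluntary military service using social security data on military applicants. *Econometrica*, **66**, 249–288.

BLANDHOL, C., BONNEY, J., MOGSTAD, M. and TORGOVITSKY, A. (2025). When is TSLS actually LATE? NBER working paper.

BUJA, A. et al. (2019). Models as approximations I: Consequences illustrated with linear regression. *Statistical Science*, **34**, 523–544.

CHATTOPADHYAY, A. and ZUBIZARRETA, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika*, **110**, 615–629.

CHEN, J. (2025). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119. Numbering follows the version of March 8, 2025; revised July 8, 2026.

EDMONDS, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, **69B**, 73–77.

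GOLDSMITH-PINKHAM, P., HULL, P. and KOLESÁR, M. (2024). Contamination bias in linear regressions. *American Economic Review*, **114**, 4015–4051.

KLINE, P. (2011). Oaxaca-Blinder as a reweighting estimator. *American Economic Review*, **101** (3), 532–537.

KOLCHIN, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics*, **90**, 1151–1164.

LI, K.-C. and DUAN, N. (1989). Regression analysis under link violation. *Annals of Statistics*, **17**, 1009–1052.

LIN, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, **7**, 295–318.

OSTROWSKI, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Mathematica*, **78**, 315–318.

ROSENBLUM, M. and VAN DER LAAN, M. J. (2009). Using regression models to analyze randomized trials: Asymptotically valid hypothesis tests despite incorrectly specified models. *Biometrics*, **65**, 937–945.

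ROSENLICHT, M. (1972). Integration in finite terms. *American Mathematical Monthly*, **79**, 963–972.

RUUD, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, **51**, 225–228.

SHAH, R. D. and BÜHLMANN, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statistical Science*, **38**, 68–91. arXiv:1909.10828.

ZHAO, A., DING, P. and LI, F. (2025). Interacted two-stage least squares with treatment effect heterogeneity. arXiv:2502.00251.

## Appendix A. Proofs

Since $G$ is invertible, the objectives below are strictly convex. Any stationary point is therefore the unique minimizer. Replacing every unit by the same number of copies changes neither $G$ nor $S(\cdot)$, so it does not affect stability.

We use three classical results.

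- **Base packing** (Edmonds, 1965). A finite indexed family of vectors in a finite-dimensional space $F$ contains two disjoint bases of $F$ if, for every subspace $\tilde F\subset F$, at least $2(\dim F-\dim\tilde F)$ of its members lie outside $\tilde F$.
- **Ostrowski's theorem** (Ostrowski, 1946; Kolchin, 1968). Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. If meromorphic functions $p_1,\dots,p_n$ have derivatives in $\mathbb F$ and are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$.
- **Liouville's theorem** (see Rosenlicht, 1972). For $a\ne0$, $e^{at^2}$ has no elementary antiderivative.

### A.1. Two preliminary lemmas

Call a subspace $U$ *closed* if $\dim S(U)\le\dim U$.

**Lemma A.1.** *For every $U$, $GU\subset S(U)$, with equality exactly when $U$ is closed. The spaces $U_s$ increase and are constant for $s\ge K$, and $U_K$ is the smallest closed subspace. Thus $\pi$ is stable if and only if $\ker\Lambda$ contains a closed subspace.*

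*Proof.* For $u\in U$, the function $z_i(w)'u$ has a constant value $\eta_{iB}$ on each $U$-block. Hence $Gu=\frac1n\sum_{i,B}\eta_{iB}m_{iB}\in S(U)$. Comparing dimensions gives the equality case.

It follows that $U_s\subset U_{s+1}$. The sequence is constant after its first repetition, which occurs by $s=K$. So $GU_K=S(U_K)$, and $U_K$ is closed.

Enlarging $U$ refines the blocks and so enlarges $S(U)$. If $U$ is closed and $U_s\subset U$, then $U_{s+1}\subset G^{-1}S(U)=U$. By induction, $U_K\subset U$. □

**Lemma A.2.** *If $h$ is bounded and analytic with $h'>0$, then distinct translates of $h'$ are linearly independent on every open interval. In particular, robust losses are separating.*

*Proof.* A relation $\sum_jk_jh'(u+\eta_j)=0$ on an interval extends to $\mathbb R$ by analyticity. The function $h'$ is integrable and positive, so its Fourier transform is nonzero near the origin. Hence $\sum_jk_je^{\mathrm i\omega\eta_j}=0$ for small $\omega$, and all $k_j$ vanish. □

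### A.2. From one loss to stability

The next lemma is the main step. Its proof moves one unit's outcome while a second set of units compensates, so that the coefficients do not change. A third set of units stays fixed and pins down a subspace that must contain all block sums of the first unit.

**Lemma A.3.** *Suppose Assumption 2.1 holds. Let $\chi(\theta,\eta)$ be analytic on $(-\delta,\delta)^2$, with $\chi(0,0)=0$ and $\chi_\eta(0,0)>0$. Suppose $\chi_\theta(\cdot,\eta_0),\dots,\chi_\theta(\cdot,\eta_J)$ are linearly independent for all distinct $\eta_j\in(-\delta,\delta)$. For $\theta\in\mathbb R^n$ near $0$, let $\beta(\theta)$ be the analytic solution of*
$$\sum_{i,w}\pi_i(w)z_i(w)\,\chi\big(\theta_i,z_i(w)'\beta\big)=0\tag{A.1}$$
*with $\beta(0)=0$. If $\Lambda\beta(\theta)=0$ near $0$, then $\pi$ is stable.*

*Proof.* The implicit function theorem applies, because the Jacobian of (A.1) in $\beta$ at the origin is $n\chi_\eta(0,0)G$. Take a small open cube $\Theta\ni0$ on which $\Lambda\beta(\theta)=0$, this Jacobian $H(\theta)$ is invertible, and all arguments of $\chi$ lie in $(-\delta,\delta)$. Let $U=\operatorname{span}\beta(\Theta)\subset\ker\Lambda$. By Lemma A.1, it suffices to show that $U$ is closed.

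For a $U$-block $B$ of unit $i$, let $\eta_{iB}(\theta)$ be the common value of $z_i(w)'\beta(\theta)$ on $B$. Differentiating (A.1) gives
$$\frac{\partial\beta}{\partial\theta_i}=-H(\theta)^{-1}g_i(\theta),\qquad g_i(\theta)=\sum_B\chi_\theta\big(\theta_i,\eta_{iB}(\theta)\big)\,m_{iB}.\tag{A.2}$$
The vector $g_i(\theta)$ depends only on $\theta_i$ and $\beta(\theta)$.

*Step 1: a generic point.* For distinct blocks $B,\tilde B$ of a unit, the analytic function $\eta_{iB}-\eta_{i\tilde B}$ is not identically zero, because $\beta(\Theta)$ spans $U$. Consider these differences, together with those minors of $[g_1(\theta),\dots,g_n(\theta)]$ that are not identically zero. There are finitely many, so we can choose $\theta^\circ\in\Theta$ at which none vanishes. The rank of every subfamily of the $g_i(\theta)$ is then constant near $\theta^\circ$.

Write $g_i=g_i(\theta^\circ)$ and $R=\operatorname{span}\{g_1,\dots,g_n\}$. The derivatives of $\beta$ lie in $U$, so (A.2) gives
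$$\dim R\le\dim U.\tag{A.3}$$

*Step 2: two disjoint bases.* For a subspace $F\subset R$, let $N(F)=\#\{i:g_i\in F\}$. Among the maximizers of $N(F)-2\dim F$, choose $F$ of least dimension. Let $E=\{i:g_i\in F\}$. Comparing $F$ with $R$ gives
$$n-|E|\le2(\dim R-\dim F).\tag{A.4}$$
Comparing $F$ with a proper subspace $\tilde F$ gives $N(F)-N(\tilde F)\ge2(\dim F-\dim\tilde F)+1$. By base packing, for each $j\in E$ there are disjoint sets $A_1,A_2\subset E\setminus\{j\}$ that each index a basis of $F$. If $F=\{0\}$, both are empty.

*Step 3: $m_{jB}\in F$ for every $j\in E$ and every block $B$ of $j$.* Fix $j$, $A_1$ and $A_2$ as in Step 2. Since ranks are locally constant, near $\theta^\circ$ we have $g_j(\theta)=\sum_{i\in A_1}k_i(\theta)g_i(\theta)$ with analytic $k_i$. Let $\theta(t)$ start at $\theta^\circ$ and solve
$$\dot\theta_j=1,\qquad\dot\theta_i=-k_i(\theta)\ \ (i\in A_1),\qquad\dot\theta_i=0\ \text{ otherwise}.$$
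By (A.2), $\beta(\theta(t))$ is constant. For $i\in A_2$, $\theta_i(t)$ is constant as well, so $g_i(\theta(t))=g_i$. These vectors span $F$. Constancy of the rank of the family indexed by $A_2\cup\{j\}$ now gives
$$g_j(\theta(t))=\sum_B\chi_\theta\big(\theta^\circ_j+t,\eta_{jB}(\theta^\circ)\big)\,m_{jB}\in F\quad\text{for small }t.$$
The numbers $\eta_{jB}(\theta^\circ)$ are distinct, and there are at most $J+1$ of them. By hypothesis and analyticity, the coefficients in this sum are linearly independent functions of $t$. Taking inner products with any $f\in F^\perp$ yields $f'm_{jB}=0$ for each $B$, as claimed.

*Step 4: counting.* Let $Z=U\cap F^\perp$ and $d=\dim Z$. By (A.3), $d\ge\dim U-\dim F\ge\dim R-\dim F$.

Take $u\in Z$, $j\in E$ and a block $B$ of $j$. Step 3 gives $m_{jB}'u=0$. Since $z_j(w)'u$ is constant on $B$, it is zero there. So $z_j(w)'u=0$ for all $j\in E$ and $w\in\mathcal W_j$.

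Now take a group $\Gamma$ from Assumption 2.1. Its Gram matrix is invertible, so the map $u\mapsto(z_i(w)'u)_{i\in\Gamma\setminus E,\,w\in\mathcal W_i}$ is injective on $Z$. Hence $|\Gamma\setminus E|\ge d/(J+1)$. Summing over groups and using (A.4),
$$\frac{2J+3}{J+1}\,d\le n-|E|\le2d.$$
This forces $d=0$ and $E=[n]$. Step 3 then gives $S(U)\subset F\subset R$, and (A.3) shows that $U$ is closed. □

### A.3. Using a generic control

The logit, probit and Poisson losses are not separating, because $\psi_y$ does not vary with $y$. We use a generic control to pass from these scores to others that satisfy the hypotheses of Lemma A.3. A subset of $\mathbb R^d$ is *Zariski dense* if no nonzero polynomial vanishes on all of it.

**Lemma A.4.** *Let $\Xi\subset\mathbb R^d$ be open. For each $i$, let $\Psi_i(\xi,r,\eta)$ be analytic near $\Xi\times\{(0,0)\}$, with $\Psi_i(\xi,0,0)=0$ and $\partial_\eta\Psi_i(\xi,0,0)>0$. Suppose all partial derivatives of $\Psi_i$ in $(r,\eta)$ at $(\xi,0,0)$ are rational in $\xi$, without poles in $\Xi$. For $r\in\mathbb R^n$ near $0$, let $\gamma(\xi,r)$ be the analytic solution of*
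$$\sum_{i,w}\pi_i(w)z_i(w)\,\Psi_i\big(\xi,r_i,z_i(w)'\gamma\big)=0\tag{A.5}$$
*with $\gamma(\xi,0)=0$. Suppose $\Lambda\gamma(\xi,\cdot)$ vanishes near $0$ for each $\xi$ in a Zariski-dense subset of $\Xi$. Then $\Lambda\gamma$ vanishes on a neighborhood of $(\xi,0)$ for every $\xi\in\Xi$.*

*Proof.* The matrix $H(\xi)=\sum_{i,w}\pi_i(w)\,\partial_\eta\Psi_i(\xi,0,0)\,z_i(w)z_i(w)'$ is positive definite and rational in $\xi$. Apply $\partial_r^\alpha$ to (A.5) at $r=0$, for a nonzero multi-index $\alpha$. This expresses $H(\xi)\,\partial_r^\alpha\gamma(\xi,0)$ as a polynomial in lower-order derivatives of $\gamma$ and in derivatives of the $\Psi_i$ at $(\xi,0,0)$. By induction, $\Lambda\partial_r^\alpha\gamma(\xi,0)$ is rational without poles in $\Xi$. It vanishes on a Zariski-dense set, and hence on $\Xi$. The claim follows because $\gamma$ is jointly analytic. □

**Lemma A.5.** *If $v$ is generic, the curves $t\mapsto(e^{tv_i})_{i\le n}$ and $t\mapsto\big(t,(\phi(tv_i))_{i\le n},(\Phi(tv_i))_{i\le n}\big)$, for $t\in\mathbb R$, are Zariski dense in $\mathbb R^n$ and $\mathbb R^{2n+1}$ respectively.*

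*Proof.* Along the first curve, distinct monomials become exponentials with distinct rates. These are linearly independent.

For the second, write $f_i=\phi(tv_i)$ and $p_i=\Phi(tv_i)$, viewed as entire functions of $t$. Distinct monomials in the $f_i$ are multiples of $e^{-at^2}$ with distinct $a$. In a nontrivial combination of them with coefficients in $\mathbb C[t]$, the term with the smallest $a$ dominates as $t\to\infty$. So $t,f_1,\dots,f_n$ are algebraically independent.

Let $\mathbb F=\mathbb C(t,f_1,\dots,f_n)$. We have $\dot f_i=-tv_i^2f_i$ and $\dot p_i=v_if_i$. Suppose the $p_i$ were algebraically dependent over $\mathbb F$. By Ostrowski's theorem, $g=\sum_ik_ip_i\in\mathbb F$ for constants with some $k_j\ne0$.

Let $T$ be the automorphism of $\mathbb F$ over $\mathbb C$ that doubles $f_j$ and fixes the other generators. It commutes with differentiation. So $Tg-g\in\mathbb F$ has derivative $k_jv_jf_j$. Every element of $\mathbb F$ is elementary and $v_j\ne0$, which contradicts Liouville's theorem. □

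### A.4. Proof of Theorem 2.1

*Part (1).* The coefficient $\beta(c)$ is analytic near $c^0$, with $\beta(c^0)=0$. Differentiating the first-order condition gives
$$\frac{\partial\tau}{\partial c_i}(c^0)=-\frac{\psi_y(y_0,0)}{n\,\psi_\eta(y_0,0)}\sum_w\pi_i(w)\rho_i(w),\tag{A.6}$$
which proves the first claim.

For the second, let $\epsilon=\|c-c^0\|$. Then $\beta(c)=O(\epsilon)$ is a fixed point of
$$T_c(b)=b-\frac{G^{-1}}{n\,\psi_\eta(y_0,0)}\sum_{i,w}\pi_i(w)z_i(w)\,\psi\big(c_i,z_i(w)'b\big).$$
The derivative of $T_c$ in $b$ vanishes at $(c,b)=(c^0,0)$. So $T_c$ has Lipschitz constant $O(\epsilon)$ on the closed ball of radius $\|\beta(c)\|$ about $\beta(c)$. This ball contains $0$, and hence $\|T_c^s(0)-\beta(c)\|=O(\epsilon^{s+1})$.

If $b\in U_j$, the score is constant on $U_j$-blocks, so $T_c(b)\in U_{j+1}$. Thus $T_c^s(0)\in U_s$. If $\Lambda U_s=0$, it follows that $\tau(c)=O(\epsilon^{s+1})$.

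*Part (2), (a) implies (b).* Let $U=U_K$, so that $S(U)=GU$. Since $G$ is positive definite, $\mathbb R^K=U\oplus S(U)^\perp$. Let $P$ project onto $U$ along $S(U)^\perp$. Then $\Lambda P=0$, and the $U$-blocks of unit $i$ are the level sets of $P'z_i(\cdot)$ on $\mathcal W_i$. Also $m_{iB}'(b-Pb)=0$ for all $b$. Hence $m_{iB}=P'm_{iB}=\pi_i(B)P'z_i(w)$ for $w\in B$, which is (2.3).

*(b) implies (c).* By (2.3) and Jensen's inequality, $\mathbb E\,\ell_i(z_i(W_i)'P\beta)\le\mathbb E\,\ell_i(z_i(W_i)'\beta)$ for each $i$. The minimizer is unique, so $\beta=P\beta$ and $\Lambda\beta=0$.

*(c) implies (a).* Make $2J+3$ copies of each unit. The copied population satisfies Assumption 2.1. Take $\chi(\theta,\eta)=\tanh(\theta+\eta)$. The solution of (A.1) in the copied population minimizes the objective in (c) with $\ell_i(\eta)=\sum_l\log\cosh(\theta_{il}+\eta)$, where $l$ indexes copies. So $\Lambda\beta(\theta)=0$, and Lemmas A.2 and A.3 give stability.

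In parts (3) and (4), stability is sufficient by (2)(c). It remains to prove necessity.

*Part (3)(a).* Apply Lemma A.3 with $\chi(\theta,\eta)=\psi(y_0+\theta,\eta)$.

*Part (3)(b), logit.* Let $z_i(w)'b=v_i$ be the generic control. Take $\Xi=(0,\infty)^n$ and
$$\Psi_i(\xi,r,\eta)=\frac{\xi_ie^\eta}{1+\xi_ie^\eta}-\frac{\xi_i}{1+\xi_i}-r.$$
Fix $t$ and set $\xi_i=e^{tv_i}$. For small $r$, the logit coefficient under the sharp null $c_i=\sigma(tv_i)+r_i$ is $tb+\gamma(\xi,r)$. By hypothesis, $\Lambda$ annihilates it. Subtracting the case $r=0$ gives $\Lambda\gamma(\xi,r)=0$.

By Lemmas A.4 and A.5, $\Lambda\gamma$ vanishes near $\xi=(1,\dots,1)$, $r=0$. Substitute $\xi_i=e^{\theta_i}$ and $r_i=1/2-\sigma(\theta_i)$. Then (A.5) becomes (A.1) with $\chi(\theta,\eta)=\sigma(\theta+\eta)-1/2$. Lemmas A.2 and A.3 give stability.

*Part (3)(b), probit.* Let $\xi=(t,f,p)$ range over $\Xi=\mathbb R\times(0,\infty)^n\times(0,1)^n$, and define
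$$M_i=p_i+f_i\int_0^\eta e^{-tv_iu-u^2/2}\,du,\qquad\Psi_i=\frac{\partial_\eta M_i}{M_i(1-M_i)}\,(M_i-p_i-r).$$
The derivatives of $M_i$ at $\eta=0$ are polynomials in $\xi$, and $\partial_\eta\Psi_i(\xi,0,0)=f_i^2/[p_i(1-p_i)]>0$. So the $\Psi_i$ meet the conditions of Lemma A.4.

When $f_i=\phi(tv_i)$ and $p_i=\Phi(tv_i)$, we have $M_i=\Phi(tv_i+\eta)$. Then $tb+\gamma(\xi,r)$ is the probit coefficient under the sharp null $c_i=p_i+r_i$, and $\Lambda\gamma(\xi,r)=0$ as before. By Lemmas A.4 and A.5, $\Lambda\gamma$ vanishes near every $(\xi,0)$.

Substitute $t=0$, $f_i=\phi(0)$, $p_i=1/2+\theta_i$ and $r_i=-\theta_i$. Then $M_i=\Phi(\eta)+\theta_i$, and (A.5) becomes (A.1) with
$$\chi(\theta,\eta)=\frac{\phi(\eta)}2\left(\frac1{1-\Phi(\eta)-\theta}-\frac1{\Phi(\eta)+\theta}\right).$$
Here $\chi(0,0)=0$ and $\chi_\eta(0,0)=4\phi(0)^2$. The rational function $\chi_\theta(\cdot,\eta)$ has exactly one negative pole, at $-\Phi(\eta)$. These poles differ for distinct $\eta$, so the functions are linearly independent. Lemma A.3 gives stability.

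*Part (4).* Take $\Xi=(0,\infty)^n$ and $\Psi_i=\xi_ig(\eta)-r$, with $g(\eta)=e^\eta-1$ for (a) and $g(\eta)=\eta$ for (b).

In (a), set $\xi_i=e^{tv_i}$. The Poisson coefficient under the sharp null $c_i=\xi_i+r_i$ is $tb+\gamma(\xi,r)$. So $\Lambda\gamma(\xi,\cdot)$ vanishes near $0$ along a Zariski-dense curve.

In (b), suppose $\tau$ is a causal contrast for a set of weights that is not null. Such a set is Zariski dense. Let $G_\xi$ be the weighted Gram matrix. For $\xi$ in this set, the weighted form of (A.6) gives $\Lambda G_\xi^{-1}\sum_w\pi_i(w)z_i(w)=0$ for all $i$. Since $\gamma(\xi,r)=\frac1nG_\xi^{-1}\sum_{i,w}r_i\pi_i(w)z_i(w)$, we get $\Lambda\gamma(\xi,\cdot)=0$.

In both cases, Lemma A.4 shows that $\Lambda\gamma$ vanishes near $\xi=(1,\dots,1)$, $r=0$. Make five copies of each unit, so that Assumption 2.1 holds, and take $\chi(\theta,\eta)=e^\theta g(\eta)-\theta$. In the copied population, (A.1) is equivalent to (A.5) with
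$$\xi_i=\frac15\sum_{l=1}^5e^{\theta_{il}},\qquad r_i=\frac15\sum_{l=1}^5\theta_{il}.$$
So $\Lambda\beta(\theta)=0$ near $0$. Since $g$ is injective, the functions $\chi_\theta=e^\theta g(\eta)-1$ are linearly independent for any two distinct $\eta$. As $J=1$, Lemma A.3 gives stability. □

### A.5. Remaining proofs

*Proof of Corollary 2.2.* Let $C$ and $\tilde C$ be admissible. They divide $[n]$ into four cells. The spans of the four cells form a direct sum, since any linear relation among them can be split first along $C$ and then along $\tilde C$. Hence $D_C\cap D_{\tilde C}=D_{C\cap\tilde C}$, and $C\cap\tilde C$ is admissible. So $C_*$ exists if any set is admissible.

Write $z_i(w)=\bar z_i+(w-\pi_i)\Delta_i$, where $\bar z_i=\mathbb Ez_i(W_i)$. Suppose (2.4) holds, and let $P=I-Q$. Then $P'z_i(w)$ equals $\bar z_i$ for $i\in C_*$ and $z_i(w)$ otherwise, so (2.3) holds. Also $P'$ annihilates $D_{C_*}$, so $\Lambda P=0$. Thus $\pi$ is stable.

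Conversely, take $P$ from Theorem 2.1(2)(b), and let $C=\{i:P'\Delta_i=0\}$. By (2.3), $P'z_i(w)$ equals $\bar z_i$ for $i\in C$ and $z_i(w)$ otherwise. So $P'$ annihilates $D_C$ and fixes each vector of $D_{[n]\setminus C}$, and these spaces meet only at $0$.

The matrix $Q=I-P$ satisfies (2.4) with $C$ in place of $C_*$. The $z_i(w)$ span $\mathbb R^K$, so the range of $Q'$ lies in $D_C$. Since $\Lambda'=Q'\Lambda'$, the set $C$ is admissible, and $C_*\subset C$. Let $M$ be a linear map that is the identity on $D_{C_*}$ and zero on $D_{[n]\setminus C_*}$. Replacing $Q'$ by $MQ'$ gives (2.4).

Finally, multiply the first-order condition of (2.1) by $Q'$:
$$\sum_{i\in C_*}\pi_i(1-\pi_i)\Delta_i\Big[\psi\big(y_i(1),z_i(1)'\beta\big)-\psi\big(y_i(0),z_i(0)'\beta\big)\Big]=0.$$
By the mean value theorem, the bracket is $a_i\Delta_i'\beta-b_i(y_i(1)-y_i(0))$, where $a_i=\psi_\eta$ and $b_i=-\psi_y$ at an intermediate point. The matrix $A=\sum_{i\in C_*}\pi_i(1-\pi_i)a_i\Delta_i\Delta_i'$ has range $D_{C_*}$, so $\Lambda A^+A=\Lambda$. This gives (2.5). □

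*Proof of Proposition 3.1.* The $d+2$ given vectors $(1,x_{1i}')'$ satisfy a linear relation that is unique up to scale, with all coefficients $k_i$ nonzero. No proper subfamily is dependent. So an admissible set contains all or none of these units. Their $\Delta_i$ span $D_{[n]}$, no $\Delta_i$ is zero, and $\Lambda\ne0$. Therefore $C_*=[n]$.

Condition (2.4) now says that $\pi_i$ and the entries of $\pi_ix_{1i}$ lie in $V$. Setting $w=0$ shows that this holds exactly when they are affine in $x_{2i}$.

If $x_{1i}=x_{2i}$, this implies $\sum_ik_i\pi_i(1,x_{1i}')=0$. By uniqueness of the relation, $\pi_i$ is constant on the $d+2$ units. Being affine, it is constant everywhere. □

*Proof of Proposition 3.2.* Define
$$\langle f,g\rangle=\frac{\sum_{i,w}\xi_i\pi_i(w)f_i(w)g_i(w)}{\sum_i\xi_i},\qquad\alpha_i(w)=\frac{w-\pi_i}{\pi_i(1-\pi_i)}.$$
Then $\langle\alpha,f\rangle$ is the weighted mean of $f_i(1)-f_i(0)$. If $\Pi_\xi$ is the orthogonal projection onto $V$, the estimand is $\langle\alpha,\Pi_\xi y\rangle=\langle\Pi_\xi\alpha,y\rangle$. The condition in the proposition says that $\alpha\in V$. It therefore makes the estimand the weighted average treatment effect.

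Suppose instead that $\alpha\notin V$, and add $\alpha$ as a regressor. Its coefficient is proportional to $\langle\alpha-\Pi_\xi\alpha,y\rangle$. Under a sharp null, $\langle\alpha,y\rangle=0$. So this coefficient is a causal contrast for a set of $\xi$ of positive measure.

By Theorem 2.1(4)(b), the design is stable for this coefficient. The proof of Corollary 2.2 then gives a set $C$ with the following property: replacing $f_i(w)$ by $\mathbb Ef_i(W_i)$ for $i\in C$, and leaving other units unchanged, maps $V+\mathbb R\alpha$ into $V$.

Taking $f=\alpha$ gives $\alpha\mathbb 1_{C^c}\in V$. Let $X$ be the space of affine functions of $x_i$. Taking $f_i(w)=wg_i$ with $g\in X$ gives $\pi g\mathbb 1_C\in X$ and $g\mathbb 1_{C^c}\in X$. Hence $\mathbb 1_C\in X$, and by induction $q(\pi)\mathbb 1_C\in X$ for every polynomial $q$. By interpolation, $\mathbb 1_C/\pi$ and $\mathbb 1_C/(1-\pi)$ lie in $X$. So $\alpha\mathbb 1_C\in V$, and then $\alpha\in V$, a contradiction. □

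*Proof of Proposition 3.3.* The differences $z_i(w)-z_i(\tilde w)$ do not depend on $i$, so all units have the same blocks. We claim that $\pi$ is stable exactly when some partition of $\mathcal W$ puts $0$ and $1$ in one block, and averaging within its blocks maps $V$ into $V$.

Given $P$ from Theorem 2.1(2)(b), the level sets of $P'z_i(\cdot)$ form such a partition. Given such a partition, define $P$ so that $z_i(w)'Pb$ is the block average of $z_i(w)'b$. Then (2.3) follows by iterated expectations, and $\Lambda P=0$ because $0$ and $1$ share a block.

For an arm $j$ in block $B$, the block average of $\mathbb 1(w=j)$ is $\mathbb 1(w\in B)\,\pi_i(j)/\pi_i(B)$. With a single block, these functions lie in $V$ exactly when all $\pi_i(j)$ are linear in $x_i$. With several blocks, they lie in $V$ exactly when all ratios $\pi_i(j)/\pi_i(B)$ are constant in $i$, because elements of $V$ have differences across arms that are constant in $i$. This makes $\pi_i(1)/\pi_i(0)$ constant. Conversely, if that ratio is constant, the partition into $\{0,1\}$ and singletons works. □

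## Appendix B. Additional results

Definition 2.4 excludes rational data. The next result shows that this is inessential.

**Proposition B.1.** *For each $(n,J,K)$, there is a nonzero polynomial $q$ on $\mathbb R^n$ such that Theorem 2.1 remains true when "generic control" is read as "control $v$ with $q(v)\ne0$."*

*Proof.* Fix the logit, probit or Poisson loss and a row $\lambda'$ of $\Lambda$. In the proof of Lemma A.4, the denominators are products of powers of $\det H(\xi)$ and of $1+\xi_i$ or $p_i(1-p_i)$. None vanishes on $\Xi$. Clearing them turns each $\lambda'\partial_r^\alpha\gamma(\xi,0)$ into a polynomial in $(\xi,v,z,\pi,\lambda)$ whose form depends only on $(n,J,K)$ and $\alpha$. By Hilbert's basis theorem, finitely many of these polynomials generate the same ideal as all of them. Let $D$ bound the degrees of these generators.

Genericity was used only to show that the polynomials vanish identically in $\xi$ once they vanish along the curve $\xi(t)$ of Lemma A.5. It is enough to show this for the generators. For that, it suffices that the monomials of degree at most $D$ in $\xi(t)$ be linearly independent functions of $t$.

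They are independent whenever a maximal minor of the matrix of their Taylor coefficients at $t=0$ is nonzero. These minors are polynomials in $v$, and by Lemma A.5 one of them is not identically zero. Let $q$ be the product of such minors over the three losses. □
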